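# On the Number of Linear Programs Needed to Find a Locally Optimal Solution in Bilevel Linear Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Prokopyev and Ralphs showed that finding a locally optimal leader's solution to a bilevel linear optimization problem (BLP) is NP-hard, and traced the difficulty to a search over the follower's bases. We determine how large this search must be for every fixed follower. We use an oracle model in which an algorithm knows the follower, reaches the leader's constraints only by solving linear programs (LPs), and pays only for these LPs.

Suppose the follower's value function has $p$ variables and $N$ linear pieces, at most $\nu$ pieces meet at a point, and their adjacency graph has treewidth $\tau$. For bounded optimistic BLPs without coupling constraints, deterministic algorithms need $\Omega(\nu+\tau/p)$ LPs, and $O((\nu+\tau)\log N)$ suffice. A global optimum takes exactly $N$. Randomized algorithms need $\Omega(\nu+\sqrt{\tau/\log 2\tau}/p)$ LPs, and $O(\sqrt{\nu N})$ suffice. The lower bounds in $\nu$ hold for leaders of polynomial size, while $O(\nu L)$ LPs suffice for leaders of encoding length $L$. No complexity assumption is used.

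## 1 Introduction

We study bilevel linear optimization problems (BLPs) with rational data, written as

$$
\begin{aligned}
\max_{x=(u,s)}\quad & s+d_1^\top y\\
\text{s.t.}\quad & x\in\mathcal X\subseteq U\times\mathbb R,\\
& y\in\mathcal R(u):=\operatorname*{argmax}_{\hat y}\{d_2^\top\hat y\mid Au+B\hat y\le b\}.
\end{aligned}\tag{BLP}
$$

Here $u\in\mathbb R^p$ collects the leader's variables that enter the follower's problem. The scalar $s$ is the contribution of all the leader's variables to the leader's objective. Sign constraints on $y$ are included among the follower's $m$ inequalities. A BLP without coupling constraints takes this form once the leader's feasible set is replaced by its image in $(u,s)$-space. We call $\mathcal F=(A,B,b,d_2,U)$ the *follower* and $\mathcal X$ the *leader*, and assume the following.

**Assumption 1 (A1).** *The set $\mathcal X$ is a non-empty polytope.*

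**Assumption 2 (A2).** *The set $U\subset\mathbb R^p$ is a full-dimensional polytope, and $\{y\mid Au+By\le b\}$ is non-empty and bounded for all $u\in U$.*

**Computational complexity.** Global optimization of BLPs is strongly NP-hard [Hansen et al., 1992]. It can be done by enumerating the follower's bases [Buchheim, 2023], which gives positive results when the follower is small [Deng, 1998, Buchheim and Duer, 2026].

Prokopyev and Ralphs [2025] proved that it is NP-hard even to come within distance $c^n$ of a local optimum, where $c>0$ is any constant and $n$ counts the variables. They concluded that local optimization is also a search over bases, and is no easier than global optimization in the worst case. By contrast, with one upper-level variable the global problem is NP-hard while a local optimum can be found in polynomial time [Sugishita and Carvalho, 2025].

In the reduction of Prokopyev and Ralphs, the follower depends only on the size of the input graph. The graph itself is encoded in the leader's constraints. This suggests fixing an arbitrary follower and asking how much enumeration a leader can force.

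**Local optimality (for the leader).** Let $z(x):=s+\max_{y\in\mathcal R(u)}d_1^\top y$. A *local optimum* is a point $\hat x\in\mathcal X$ with $z(\hat x)\ge z(x)$ for all $x\in\mathcal X$ near $\hat x$. This is the optimistic notion of Prokopyev and Ralphs. Passing to $(u,s)$-space preserves it, because a linear map of a polytope onto its image is continuous and open. Our lower bounds use $d_1=-d_2$, so they also hold for the pessimistic notion.

**The follower's cells.** The follower's optimal value can be written on $U$ as $\varphi(u)=\min_{j\in[N]}\ell_j(u)$, with affine functions $\ell_j$ and $N$ minimal. The *cells*

$$C_j:=\{u\in U\mid\varphi(u)=\ell_j(u)\}$$

are full-dimensional polytopes, and any two meet in a common, possibly empty, face. Each $\ell_j$ comes from a vertex of the follower's dual polyhedron, so $N\le2^m$. Exponential growth occurs already for $p=1$ [Murty, 1980]. We assume $N\ge2$.

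Let $G$ be the graph on $[N]$ in which $i$ and $j$ are adjacent if $C_i\cap C_j$ has dimension $p-1$. With $J(u):=\{j\mid u\in C_j\}$, define

$$\tau:=\text{the treewidth of }G,\qquad \nu:=\max_{u\in U}|J(u)|.$$

For example, $\varphi(u)=\min\{u_1,1-u_1\}+\min\{u_2,1-u_2\}$ has four cells on the unit square. Its graph is a 4-cycle, so $\tau=2$, and $\nu=4$.

**The oracle model.** An algorithm knows $\mathcal F$ and $d_1$, and learns about $\mathcal X$ through *calls*. A call is a bounded LP consisting of the constraint $x\in\mathcal X$ and any further variables, linear constraints and linear objective. Equivalently, it maximizes over $\mathcal X$ a polyhedral concave function $\psi:\mathbb R^{p+1}\to\mathbb R\cup\{-\infty\}$ of the algorithm's choice.

The oracle returns a maximizer $x^*$ or reports infeasibility. It also returns a dual *certificate*, namely an affine function $h$ with $h\le0$ on $\mathcal X$ and

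$$\psi\le\psi(x^*)+h\ \text{ everywhere},\qquad\text{or, if infeasible,}\qquad h\ge1\ \text{ on }\operatorname{dom}\psi.\tag{1}$$

Such an $h$ exists by LP duality. The algorithm must work whichever valid answers it receives. All other computation is free.

The model includes basis enumeration, branching on the follower's complementarity conditions and successive linearization, as long as they consult the leader's constraints only through such subproblems. It excludes methods that inspect those constraints directly or use the leader's projected-out variables.

Let $D(\mathcal F)$ be the least worst-case number of calls with which a deterministic algorithm finds a local optimum for all $\mathcal X$ and $d_1$. Let $R(\mathcal F)$ be its analogue for randomized algorithms with success probability at least $2/3$.

**Contribution and outline.** Our main result determines $D(\mathcal F)$ for every follower up to a factor $O(p\log N)$, which is at most $O(pm)$.

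**Theorem 1.** *There are absolute constants $c,c'>0$ such that every follower satisfying A2 with $N\ge2$ has*

$$\max\Big\{\nu,\ \frac{\tau}{2p+4}\Big\}\le D(\mathcal F)\le1+(\nu+\tau+1)(1+\log N)$$

*and*

$$\max\Big\{\frac\nu3,\ \frac cp\sqrt{\frac{\tau}{\log2\tau}}\Big\}\le R(\mathcal F)\le c'\sqrt{\nu N}.$$

Since $R\le D$, a class of followers admits a number of calls polynomial in the follower's size exactly when both $\nu$ and $\tau$ are polynomially bounded. This holds with or without randomization.

The two parameters behave differently when the leader's description is short. Say that $\mathcal X$ has *size at most $L$* if it is the projection of a polytope of encoding length at most $L$. Define $D_L$ and $R_L$ by restricting to such leaders.

**Theorem 2.** *Let $\mathcal F$ be as in Theorem 1. If $L$ exceeds a fixed polynomial in the encoding length of $\mathcal F$, then*

$$\nu\le D_L(\mathcal F)\le1+\nu(L+1),\qquad R_L(\mathcal F)\ge\nu/3.$$

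*For the same leaders, finding a global optimum takes exactly $N$ calls deterministically, and at least $N/3$ with randomization.*

Thus, for randomized algorithms, a local optimum costs a constant fraction of a global one exactly when a constant fraction of the cells share a point. The follower of Prokopyev and Ralphs is the extreme case $\nu=N$. For deterministic algorithms, treewidth alone can have the same effect.

**Corollary 1.**

*(i) For the follower of Prokopyev and Ralphs with $n$ variables, exactly $2^n$ calls are needed deterministically, even for leaders of polynomial size. For any rational $\rho>0$ and a suitable box $U$, this remains true if a point within distance $\rho$ of a local optimum is accepted.*

*(ii) If $p=1$, then $D(\mathcal F)=\Theta(\log N)$.*

*(iii) If $p=2$, then $D(\mathcal F)=O(\sqrt N+\nu\log N)$. There are such followers with $\nu=4$ and $D(\mathcal F)=\Omega(\sqrt N)$ for arbitrarily large $N$.*

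*(iv) There are followers with $p=3$, $\nu=4$ and $D(\mathcal F)=\Omega(N)$ for arbitrarily large $N$.*

The closest techniques come from black-box local search on graphs. The separator algorithm and the component adversary that we adapt are due to Llewellyn et al. [1989]. Random warm starts and hidden random walks go back to Aldous [1983]; see also Aaronson [2006]. Santha and Szegedy [2009] and Brânzei et al. [2024] give randomized lower bounds in terms of separators. Those bounds deteriorate with the maximum degree, which can be of order $N$ here, so we give a direct argument.

These graph results do not apply to BLPs as they stand. A leader must realize the hard landscape with a single convex set, and one LP can range over all cells at once. We resolve both points for every follower, using a variant of the hiding sets of Kaibel and Weltge [2015] and a counting argument of Clarkson [1995].

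Section 2 gives the background and the upper bounds. Section 3 proves the lower bounds and both theorems, and Section 4 concludes. Corollary 1 is proved in Appendix A.

**Additional notation.** We write $[N]:=\{1,\dots,N\}$ and take logarithms to base 2. For $K\subseteq[N]$, $G[K]$ is the induced subgraph, and $\partial K$ is the set of nodes outside $K$ with a neighbor in $K$.

## 2 Preliminaries and related observations

### 2.1 Treewidth

The *treedepth* of a single node is 1. For a larger connected graph $H$ it is

$$\operatorname{td}(H):=1+\min_v\max_{H'}\operatorname{td}(H'),$$

where $H'$ ranges over the components of $H-v$. We use three known facts.

**Theorem 3.** *Let $G$ be a connected graph of treewidth $\tau\ge1$.*

*(a) [Robertson and Seymour, 1986] Every subgraph with $k$ nodes has a set of at most $\tau+1$ nodes whose removal leaves components with at most $k/2$ nodes.*

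*(b) [Bodlaender et al., 1995] $\operatorname{td}(G)\ge\tau+1$.*

*(c) [Leighton and Rao, 1999, Feige et al., 2008; see Marx, 2010, Section 3] There is a set $Z$ of $k=\Theta(\tau)$ nodes, $k\ge2$, such that $\Omega(1/(k\log k))$ units of flow can be routed simultaneously between every pair in $Z$, with total flow at most 1 through each node. The constants are absolute.*

Normalizing the flows in (c) gives a probability distribution on paths for each pair in $Z$. For equal endpoints we take the one-node path. If the endpoints are independent and uniform in $Z$, the resulting path $P$ satisfies

$$\Pr[j\in P]\le\beta\quad\text{for every node }j,\qquad\text{where }\beta=O\Big(\frac{\log2\tau}{\tau}\Big).\tag{2}$$

### 2.2 Cells and their LPs

**Lemma 1.** *The graph $G$ is connected, and so is $G[J(u)]$ for every $u\in U$.*

*Proof.* Take an open ball around $u$ that meets only the cells in $J(u)$. Any two of these cells have interior points in the ball. For a generic choice of two such points, the segment between them avoids all faces of dimension at most $p-2$. It therefore passes from cell to cell through common facets, which gives a walk in $G[J(u)]$. The same argument without the ball applies to $G$. □

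To *solve cell $j$* is to make the call

$$z_j:=\max\{s+d_1^\top y\mid (u,s)\in\mathcal X,\ Au+By\le b,\ d_2^\top y\ge\ell_j(u)\}.$$

Every feasible response satisfies $d_2^\top y\le\varphi(u)\le\ell_j(u)$. The last constraint thus says exactly that $u\in C_j$ and $y\in\mathcal R(u)$. Hence

$$z_j=\max\{z(x)\mid x=(u,s)\in\mathcal X,\ u\in C_j\},\tag{3}$$

with $z_j=-\infty$ if this set is empty. Let $x^j$ be the returned maximizer.

**Lemma 2.** *If $x=(u,s)\in\mathcal X$ and $z_j\le z(x)$ for all $j\in J(u)$, then $x$ is a local optimum.*

*Proof.* The cells in $J(u)$ cover a neighborhood of $u$ in $U$. Now apply (3). □

To *test* $x$ is to solve all cells in $J(u)$. A test takes at most $\nu$ calls. It either proves that $x$ is a local optimum or produces a strictly better point $x^j$ with $j\in J(u)$.

### 2.3 Upper bounds

Each algorithm below spends its first call on finding a point of $\mathcal X$.

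**Proposition 1.** $D(\mathcal F)\le1+(\nu+\tau+1)(1+\log N)$.

*Proof.* We maintain a set $K\subseteq[N]$ and a point $x=(u,s)\in\mathcal X$ such that

$$J(u)\cap K\ne\emptyset,\qquad z(x)>z_i\ \text{ for all }i\in\partial K.\tag{4}$$

By (3), the second condition makes $J(u)$ disjoint from $\partial K$. Lemma 1 then gives $J(u)\subseteq K$. Initially $K=[N]$.

In each round, take a separator $S$ of $G[K]$ from Theorem 3(a) and solve its cells. Replace $x$ by the best of $x$ and the points found. This preserves (4) and ensures $z(x)\ge z_i$ for all $i\in S$.

Next, test $x$, and stop if the test succeeds. Otherwise we obtain $x^j$ with $j\in K$ and $z(x^j)>z_i$ for all $i\in S\cup\partial K$. In particular, $j\notin S$. Let $K'$ be the component of $G[K]-S$ that contains $j$. Since $\partial K'\subseteq S\cup\partial K$, the pair $(K',x^j)$ satisfies (4).

The set $K$ stays non-empty and at least halves in each round. So there are at most $1+\log N$ rounds, each with at most $\tau+1+\nu$ calls. □

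**Proposition 2.** $R(\mathcal F)=O(\sqrt{\nu N})$.

*Proof.* Solve $k=\lceil\sqrt{\nu N}\rceil$ cells drawn independently and uniformly. From the best known point, test and improve until a test succeeds.

Each improvement reaches a new cell whose value strictly exceeds all sampled values. A further uniform sample would have this property with probability at most $1/(k+1)$, so the expected number of such cells is at most $N/(k+1)$. The expected number of calls is therefore at most

$$1+k+\nu\Big(1+\frac N{k+1}\Big)=O(\sqrt{\nu N}).$$

Stop after three times this many calls and apply Markov's inequality. □

The next proof follows the halving method of Littlestone [1988]. It may use exponential time between calls.

**Proposition 3.** $D_L(\mathcal F)\le1+\nu(L+1)$.

*Proof.* There are fewer than $2^{L+1}$ leaders of size at most $L$. Keep those consistent with the answers so far. In each round, let $\mu_j$ be a median of $z_j$ over these candidates, and solve a cell $j$ with largest $\mu_j$. This median is finite, since all candidates contain the initial point.

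If $z_j<\mu_j$, at least half of the candidates are eliminated and the round ends. Otherwise test $x^j$, using at most $\nu-1$ further calls. If the test fails, some cell $i$ has $z_i>z_j\ge\mu_j\ge\mu_i$, which again eliminates at least half of the candidates. The true leader is never eliminated, so there are at most $L+1$ rounds. □

## 3 Proof of the main results

The lower bounds are obtained in four steps.

(i) We build leaders by adding points slightly above the graph of $\varphi$. A valid inequality can cut off such points in only one cell (Lemma 4).

(ii) Hiding a single point gives the bounds in $\nu$ and $N$ (Proposition 4).

(iii) When many points are hidden, any call can be answered by inspecting $2p+4$ cells (Proposition 5).

(iv) We bound the number of cells that must be inspected (Propositions 6 and 7).

Throughout this section $d_1=-d_2$, so that

$$z(x)=s-\varphi(u)=\max_{j\in[N]}f_j(x),\qquad f_j(x):=s-\ell_j(u).$$

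**Lemma 3.** *A point $x=(u,s)\in\mathcal X$ is a local optimum if and only if it maximizes $f_j$ over $\mathcal X$ for every $j\in J(u)$.*

*Proof.* For $j\in J(u)$ we have $f_j\le z$, with equality at $x$. A local maximum of $z$ is therefore a local, and hence global, maximum of the affine function $f_j$ on $\mathcal X$. Conversely, $z=\max_{j\in J(u)}f_j$ near $x$. □

For each node $j$ of $G$, choose a point $w_j$ in the interior of $C_j$. For each edge $e=\{i,j\}$, choose $w_e$ in the relative interior of $C_i\cap C_j$. Call these points *sites*, and let $W$ be the set of sites. The site $w_j$ lies only in $C_j$. The site $w_e$ lies only in $C_i$ and $C_j$, since these two cells cover a neighborhood of it.

Let $\gamma$ be the smallest positive value of $\ell_j(w)-\varphi(w)$ over $j\in[N]$ and $w\in W$. Put

$$\varepsilon:=\frac{\gamma}{|W|}<\gamma,\qquad s_0:=\min_U\varphi-1,\qquad \mathcal X_0:=\{(u,s)\mid u\in U,\ s_0\le s\le\varphi(u)\}.$$

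Each site can be taken to be the barycenter of at most $p+1$ vertices of a cell, and $|W|\le4^m$. So each site, as well as $\varepsilon$ and $s_0$, has encoding length polynomial in that of $\mathcal F$.

**Lemma 4.** *Let $h$ be affine with $h\le0$ on $\mathcal X_0$. Then all sites $w$ with $h(w,\varphi(w)+\varepsilon)>0$ lie in a common cell.*

*Proof.* Let $S$ be the set of these sites, and suppose $S\neq\emptyset$. Let $(u,s)$ be the barycenter of the points $(w,\varphi(w)+\varepsilon)$, $w\in S$, so that $h(u,s)>0$. Choose $j\in J(u)$. If some site of $S$ lies outside $C_j$, then

$$s_0<s\le\ell_j(u)-\frac{\gamma}{|S|}+\varepsilon\le\varphi(u).$$

This puts $(u,s)$ in $\mathcal X_0$, a contradiction. □

**Proposition 4.** *Even for leaders of size polynomial in that of $\mathcal F$, finding a local optimum requires $\nu$ calls deterministically and $\nu/3$ with randomization. Finding a global optimum requires $N$ and $N/3$ calls, respectively.*

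*Proof.* Let $\bar u$ be a vertex of a non-empty intersection of $\nu$ cells, and let $\Delta$ be the $\ell_1$-diameter of $U$. Define

$$\kappa(u):=\frac\varepsilon2\Big(1-\frac{\|u-\bar u\|_1}{\Delta}\Big),\qquad \mathcal Y_0:=\{(u,s)\mid u\in U,\ s_0\le s\le\varphi(u)+\kappa(u)\}.$$

Then $\mathcal Y_0$ is a polytope containing $\mathcal X_0$. For $j\in[N]$, put

$$\bar x_0:=(\bar u,\varphi(\bar u)+\varepsilon/2),\qquad \bar x_j:=(w_j,\varphi(w_j)+\varepsilon),\qquad \mathcal Y_j:=\operatorname{conv}(\mathcal Y_0\cup\{\bar x_j\}).$$

These leaders have polynomial size. Indeed, $\mathcal Y_0$ is described using one copy of the follower's constraints and $p$ variables for the absolute values. Adjoining a point requires only scaling this description by one convex multiplier.

We first identify the optima. On $\mathcal Y_0$, any point other than $\bar x_0$ can be improved by increasing $s$ or by moving along the upper boundary toward $\bar u$. So $\bar x_0$ is the only local optimum. Since $z$ is convex, $z\le\varepsilon/2$ on $\mathcal Y_0$ and $z(\bar x_j)=\varepsilon$, the point $\bar x_j$ is the only global optimum on $\mathcal Y_j$.

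We claim that for $j\in J(\bar u)$ it is also the only local optimum. Let $x=(u,s)$ be a local optimum on $\mathcal Y_j$, and take $i\in J(u)$. The maximum of $f_i$ on $\mathcal Y_0$ lies in $[0,\varepsilon/2]$. The value $f_i(\bar x_j)$ is $\varepsilon$ if $i=j$, and at most $\varepsilon-\gamma<0$ otherwise. These two quantities never tie, so Lemma 3 gives $x=\bar x_j$ or $x\in\mathcal Y_0$. In the second case $x$ is also a local optimum on $\mathcal Y_0$, so $x=\bar x_0$. But $j\in J(\bar u)$ and $f_j(\bar x_0)<f_j(\bar x_j)$, contradicting Lemma 3. The claim follows.

Now fix an oracle for $\mathcal Y_0$. Say that an answer with certificate $h$ *excludes* $j\in[N]$ if $h(\bar x_j)>0$. By Lemma 4, an answer excludes at most one $j$. If it does not exclude $j$, then $h\le0$ on $\mathcal Y_j$, and (1) shows that the answer is also valid for $\mathcal Y_j$. Let the oracle for $\mathcal Y_j$ give this same answer whenever it is valid.

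A deterministic algorithm run on $\mathcal Y_0$ must exclude every $j\in J(\bar u)$, since otherwise it would also output $\bar x_0$ on $\mathcal Y_j$. A randomized algorithm outputs $\bar x_0$ with probability at least $2/3$ on $\mathcal Y_0$ and at most $1/3$ on $\mathcal Y_j$. It must therefore exclude each $j\in J(\bar u)$ with probability at least $1/3$. Summing over $j$ gives the local bounds. The global bounds follow in the same way with $j$ ranging over $[N]$. □

We turn to treewidth. Given rational *heights* $\theta:W\to[0,1]$, define

$$\hat w:=(w,\varphi(w)+\varepsilon\theta(w)),\qquad \mathcal X_T:=\operatorname{conv}(\mathcal X_0\cup\{\hat w\mid w\in T\})\quad\text{for }T\subseteq W.$$

The leader will be $\mathcal X_W$, with $\theta$ unknown to the algorithm. Call $\theta$ *proper* if every cell has a unique highest site and that site has positive height. A *peak* is a site that is highest in every cell containing it.

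**Lemma 5.** *If $\theta$ is proper, the local optima on $\mathcal X_W$ are exactly the points $\hat w$ for which $w$ is a peak.*

*Proof.* We have $f_j\le0$ on $\mathcal X_0$. Moreover, $f_j(\hat w)=\varepsilon\theta(w)$ for $w\in C_j$, and $f_j(\hat w)\le\varepsilon-\gamma<0$ for $w\notin C_j$. So the unique maximizer of $f_j$ on $\mathcal X_W$ is $\hat w$, where $w$ is the highest site of $C_j$. Now apply Lemma 3. □

A *probe* of node $j$ reveals the heights of the sites in $C_j$, that is, of $w_j$ and of $w_e$ for the edges $e$ at $j$. The next result shows that an arbitrary LP is worth only a few probes.

**Proposition 5.** *A valid answer to any call on $\mathcal X_W$, including its certificate, can be computed deterministically with $2p+4$ probes.*

*Proof.* Let $T$ be the set of sites revealed so far, starting from $T=\emptyset$. The polytope $\mathcal X_T\subseteq\mathcal X_W$ is known.

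Given an affine $h$ with $h\le0$ on $\mathcal X_T$, to *probe for $h$* is to probe a cell supplied by Lemma 4. Finding this cell requires no knowledge of $\theta$. If $h(\hat w)>0$, then $h(w,\varphi(w)+\varepsilon)>0$, because $h(w,\varphi(w))\le0$. Hence this probe reveals every site with $h(\hat w)>0$, and none of these sites was in $T$ before.

*Phase 1: the solution.* Repeat the following $p+2$ times: maximize $\psi$ over $\mathcal X_T$, take a certificate $h$ for that problem, and probe for $h$. We claim that afterwards $\psi$ has the same maximum on $\mathcal X_T$ as on $\mathcal X_W$.

This is clear if the call is infeasible. Otherwise, fix a maximizer $x^\circ$ on $\mathcal X_W$. By Carathéodory's theorem in $\mathbb R^{p+1}$, we have $x^\circ\in\mathcal X_S$ for some set $S$ of at most $p+2$ sites.

Whenever the maximum on $\mathcal X_T$ is below $\psi(x^\circ)$, either case of (1) gives $h(x^\circ)>0$. Since $h\le0$ on $\mathcal X_0$, some $w\in S$ then has $h(\hat w)>0$, and the probe reveals a new site of $S$. Once $S\subseteq T$, we have $x^\circ\in\mathcal X_T$. This proves the claim, so we now know a maximizer $x^*$ or know that the call is infeasible.

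*Phase 2: the certificate.* Identify affine functions with their coefficient vectors in $\mathbb R^{p+2}$. Let $\mathcal H$ be the set of those that satisfy (1) and are non-positive on $\mathcal X_0$. It is closed, convex and now known. Let $h_T$ be the unique element of least Euclidean norm in $\mathcal H$ that is non-positive on $\mathcal X_T$. Then $h_W$ is a valid certificate. Also $\|h_T\|\le\|h_W\|$, with equality only if $h_T=h_W$.

The convex set $\mathcal H':=\{h\in\mathcal H\mid\|h\|<\|h_W\|\}$ and the half-spaces $\{h\mid h(\hat w)\le0\}$, $w\in W$, have empty intersection. By Helly's theorem, so do at most $p+3$ of these sets. One of them must be $\mathcal H'$, since all the half-spaces contain $0$. Thus there is a set $S'$ of at most $p+2$ sites such that every $h\in\mathcal H'$ has $h(\hat w)>0$ for some $w\in S'$.

Probe for the current $h_T$, and repeat this $p+2$ times. As long as $h_T\ne h_W$, we have $h_T\in\mathcal H'$, so the probe reveals a new site of $S'$. At the end, $h_T=h_W$. □

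By Lemma 5 and Proposition 5, an algorithm that finds a local optimum with $q$ calls yields one that finds a peak of any proper $\theta$ with $(2p+4)q$ probes and the same success probability. From now on, we speak of the heights of nodes and edges of $G$. Heights that are not specified are zero.

**Proposition 6.** *Finding a peak of a proper $\theta$ deterministically requires $\operatorname{td}(G)-1$ probes.*

*Proof.* An adversary maintains a connected set $K$ of live nodes, initially $[N]$. It *shrinks* $K$ to a non-empty connected subset $K'$ as follows. The nodes of $K\setminus K'$ are removed in order of decreasing distance from $K'$ in $G[K]$. Each receives an *exit edge* to a neighbor in $K$ that is closer to $K'$. The exit edge of the $i$-th node removed overall gets height $i/N$.

An exit edge always leads to a node that is still live. So once a node is removed, the heights of all its edges are final. Its own height is zero, and its exit edge is its unique highest edge.

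When a removed node is probed, the adversary reports these heights. When a live node $v$ is probed, it first shrinks $K$ to a component of $G[K]-v$ of largest treedepth. This lowers the treedepth by at most one. After at most $\operatorname{td}(G)-2$ probes, $K$ therefore still has at least two nodes.

For any $r\in K$, the adversary can now shrink $K$ to $\{r\}$ and give node $r$ height 1. The resulting $\theta$ is proper and agrees with all answers. Each exit edge leads either to $r$ or to a node with a higher exit edge, so $w_r$ is the only peak. No output is correct for two different choices of $r$. □

**Proposition 7.** *A randomized algorithm that finds a peak of every proper $\theta$ with probability at least $2/3$ requires $\beta^{-1/2}-2$ probes, where $\beta$ is as in (2).*

*Proof.* Suppose the algorithm makes $q$ probes, and let $M:=q+2$. Draw $v_0,\dots,v_M$ independently and uniformly from $Z$. Given these nodes, draw paths $P_t$ from $v_{t-1}$ to $v_t$, $t\in[M]$, independently from the distributions of Section 2.1. Assign heights in the following order, with later values overwriting earlier ones.

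1. List the nodes other than $v_0$ by decreasing distance from $v_0$. Give the $k$-th one an exit edge toward $v_0$, of height $k/(2N)$. Ties are broken by a fixed rule.
2. For $t=1,\dots,M$, give the $k$-th edge of $P_t$ height $\frac12+\frac{(t-1)N+k}{2MN}$.
3. Give node $v_M$ height 1.

The positive heights are distinct and every node has an edge of positive height, so $\theta$ is proper.

We check that $w_{v_M}$ is the only peak. The last traversal of an edge by the walk $P_1\cdots P_M$ is followed by a higher edge or ends at $v_M$. An exit edge that is not on the walk leads to a node with a higher exit edge, or to $v_0$. At $v_0$, the first edge of the walk is higher, or else the walk has no edges and $v_0=v_M$. So no edge is a peak.

Let $j_1,\dots,j_q$ be the probed nodes. We may assume that the output is a node, and denote it by $j_{q+1}$. Consider a modified run in which probe $i$ is answered using only step 1 and the paths $P_1,\dots,P_i$. If these answers become inconsistent, the algorithm continues in some fixed way.

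In the modified run, $j_i$ depends only on the algorithm's coins and on $v_0,P_1,\dots,P_{i-1}$. For $t>i$, the path $P_t$ is independent of these, because its endpoints $v_{t-1}$ and $v_t$ both have index at least $i$. By (2),

$$\Pr[\,j_i\in P_t\text{ for some }1\le i<t\le M\,]\le\binom M2\beta.$$

Outside this event, every answer in the modified run is the true one, so the true run coincides with it. The output $j_{q+1}$ then avoids $P_M$, differs from $v_M$, and is wrong. Hence $\binom M2\beta\ge2/3$, which gives $q+2\ge\beta^{-1/2}$. □

**Proof of Theorem 1.** The upper bounds are Propositions 1 and 2, and the lower bounds in $\nu$ are in Proposition 4. Propositions 5 and 6, together with Theorem 3(b), give

$$(2p+4)\,D(\mathcal F)\ge\operatorname{td}(G)-1\ge\tau.\tag{5}$$

Propositions 5 and 7 give $(2p+4)R(\mathcal F)+2\ge\beta^{-1/2}$. Since $R(\mathcal F)\ge1$, it follows that $8pR(\mathcal F)\ge\beta^{-1/2}$. Now apply (2). □

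**Proof of Theorem 2.** Combine Propositions 3 and 4. By (3), solving all $N$ cells yields a global optimum. □

## 4 Concluding remarks

In the oracle model, and up to a factor $O(p\log N)$, there are only two obstacles to finding a local optimum deterministically. Many cells may meet at one point, which makes local optimality expensive to verify. This is the mechanism used by Prokopyev and Ralphs. Alternatively, the graph of cells may have large treewidth, which makes a local optimum expensive to locate even when verification is cheap.

The treewidth bounds use leaders with up to $|W|$ added points. Theorem 2 shows that long descriptions are unavoidable here: on instances of polynomial size, only the first obstacle can force superpolynomially many calls.

Two questions remain open. First, our bounds count LPs and not running time. We do not know whether exponential treewidth always implies computational hardness, such as PLS-hardness, for explicitly given leaders. Second, although each term of the randomized lower bound is nearly attained by some follower (Appendix A), we do not have a matching bound on $R(\mathcal F)$ for every follower.

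## Appendix A Proof of Corollary 1

**(i)** The follower of Prokopyev and Ralphs maximizes $\sum_{i=1}^n y_i$ subject to $0\le y\le u'$ and $y\le u''$, where $u=(u',u'')$. On $U=[0,6\rho]^{2n}$ its value is $\sum_i\min\{u_i',u_i''\}$. There are $2^n$ cells, and all contain the origin. So $\nu=N=2^n$, and Theorem 2 gives the first claim.

For the second claim, use Proposition 4 with $\bar u=0$ and with sites $w_j$ whose coordinate pairs $(u_i',u_i'')$ are $(2\rho,4\rho)$ or $(4\rho,2\rho)$. Then $\|\bar x_j-\bar x_0\|_2>2\rho$, so no output is acceptable for both $\mathcal Y_0$ and $\mathcal Y_j$. The proof needs nothing more. The leaders have size polynomial in $n$ and the encoding length of $\rho$.

**(ii)** For $p=1$ the graph $G$ is a path. Thus $\tau=1$, $\nu=2$ and $\operatorname{td}(G)=\lceil\log(N+1)\rceil$. Apply Proposition 1 and (5).

**(iii)** For $p=2$, joining each $w_j$ to the edge sites of its cell gives a planar drawing of $G$. In Proposition 1 we may therefore use separators of size $O(\sqrt{|K|})$ [Lipton and Tarjan, 1979]. Since $|K|$ at least halves in each round, their sizes sum to $O(\sqrt N)$. The tests take $O(\nu\log N)$ calls.

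For the lower bound, let $g=\min_{i\in[k]}g_i$ map $[0,1]$ into $[0,1]$ and have $k\ge2$ affine pieces. On $U=[0,1]^2$, let the follower maximize $y_1+y_2$ subject to $0\le y_1\le g_i(u_1)$ and $0\le y_2\le g_i(u_2)$ for all $i$. Then $G$ is the $k\times k$ grid, so $N=k^2$, $\tau=k$ and $\nu=4$. Apply Theorem 1.

**(iv)** With the same $g$ and $U=[0,1]^2\times[-1,1]$, let the follower maximize $y\ge-1$ subject to $y\le g_i(u_1)+u_3$ and $y\le g_i(u_2)-u_3$ for all $i$. Then

$$\varphi(u)=\min\{g(u_1)+u_3,\ g(u_2)-u_3\}.$$

There are $k$ cells on each side of the surface $u_3=(g(u_2)-g(u_1))/2$. Each cell on one side shares a facet with each cell on the other. So $G$ contains $K_{k,k}$ and $\tau\ge k=N/2$, while $\nu=4$. Theorem 1 gives $D(\mathcal F)\ge N/20$. □

For the follower in (iv), Theorem 1 places $R(\mathcal F)$ between $\Omega(\sqrt{\tau/\log2\tau})$ and $O(\sqrt\tau)$. The exponent $1/2$ in the randomized lower bound therefore cannot be raised. For the follower in (i), $R(\mathcal F)=\Theta(\nu)$.
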